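\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wstar}{w^{\star}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Graphon Synthesis under Superposition:\\ Sharp Floors at Every Strength and Interaction Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
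When several mechanisms can link the same pair of nodes, the observed network is their union. Papamichalis and Ruane compared ways of combining a fixed number of mechanisms whose common strength $\rho$ tends to zero. Convex weights leave a squared error of order $\rho^2$, and affine weights leave one of order $\rho^4$. We remove the limit. For any number of mechanisms with arbitrary, unequal strengths, we find the exact factor by which affine weights are guaranteed to improve on convex weights. Explicit nonnegative weights attain it. The exponential remainder constant of the earlier theorem is replaced by the optimal one, which is cubic in the number of mechanisms. We then allow products of up to $k$ mechanisms. For every $k$ and every vector of strengths, we determine the worst-case error and the guaranteed improvement over convex weights up to universal constants. When the total strength $s$ is large, both decay like a Gaussian tail in $k$, and an order of about $\sqrt s$ is necessary and sufficient to improve on averaging by a large factor.
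\end{abstract}

\section{Introduction}
\label{sec:intro}

How much is lost by averaging network mechanisms depends on their total strength. Suppose that $J$ mechanisms link a pair of nodes independently, with probabilities given by graphons $w_1,\dots,w_J$, so that the pair is linked with probability $\wstar=1-\prod_j(1-w_j)$. Theorem~1 of \citet{PR2025} studies $w_j=\rho\tilde w_j$ and shows that the squared distance from $\wstar$ to the convex hull of the mechanisms has order $\rho^2$, while the squared distance to their span with an intercept has order $\rho^4$, unless the pairwise interaction happens to lie in that span. That theorem is informative for fixed $J$ and small $\rho$. Its remainder constant grows like $2^J$, and its lower bound for the hull is zero as soon as $\rho\ge2J^{-3/2}$, which includes five mechanisms of strength $1/4$.

Our first result (Theorem~\ref{thm:span}) makes the comparison exact for all $J$ and all strengths. Let $w_j\le\rho_j$, and put $s=\sum_j\rho_j$, $\rho=\max_j\rho_j$ and $\theta=1-\prod_j(1-\rho_j)$. The distance to the span is always at most
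\[
\frac{s-\theta}{s+\theta-2\rho}
\]
times the distance to the hull, and no smaller factor is valid. The theorem also tightens both earlier bounds for the hull and gives the optimal remainder constant. At $J=20$ this constant is $232$ in place of $1{,}048{,}365$.

The factor above tends to one as $s$ grows, so affine weights lose their guarantee when many mechanisms overlap. Our main result (Theorem~\ref{thm:order}) says what restores it. For combinations of products of at most $k$ mechanisms, we determine the largest possible error and the largest possible ratio of that error to the error of the hull. Each is given by one explicit formula, up to constants that depend on none of $J$, $k$ and the strengths. For $k=1$ and weak mechanisms the formulas return the orders $\rho^4$ and $\rho^2$. For large $s$ they become a Gaussian tail in $k$ with variance $\sum_j\rho_j/(2-\rho_j)$.

A third result (Proposition~\ref{prop:clip}) concerns the predictor that is actually reported, which is clipped to $[0,1]$. \citet{PR2025} point out that their lower bound does not apply to it. We compute its exact $\rho^4$ constant.

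The closest earlier work is \citet{PR2025}, from which we take the model and the question. It builds on predictive synthesis \citep{MW2019} and on the network mixing estimators of \citet{LiLe2024}; nonnegative weights go back to \citet{Breiman1996}. The sequel \citep{PR2026} estimates the weights from one graph and tests an additive rule against a union for a fixed number of layers. Two limiting cases of our worst-case error are classical approximation problems. If every $\rho_j=1$, it is the error of approximate inclusion--exclusion \citep{LN1990}, or of the best degree-$k$ approximation to the Boolean OR, which is $\exp\{-\Theta(k^2/J)\}$ for $k\ge\sqrt J$ \citep{KLS1996,BCWZ1999}. Many vanishing strengths with fixed sum $s$ correspond to approximating $e^{-x}$ on $[0,s]$, where \citet{AA2022} find the error up to polynomial factors. We know of no earlier sharp estimate for intermediate or unequal strengths, or for the error relative to the hull. Our lower bound extends an idea of \citet{BMTW2019}, who bound the error for OR from below by a binomial tail, using parity times a square as the test function. We combine it with exponential tilting in the manner of \citet{BR1960}. Our upper bound truncates a Blaschke product and applies a van der Corput argument. Tail probabilities appear as approximation errors already in \citet{NR1976}, and function theory on the disc is used for related extremal problems by \citet{BEK1999}.

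Section~\ref{sec:setup} defines the rules and their floors, Section~\ref{sec:theory} gives the results, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the supplement.

\section{Graphon-level synthesis}
\label{sec:setup}

\paragraph{Agents and strengths.}
A graphon is a symmetric measurable map $[0,1]^2\to[0,1]$. Norms and distances are those of $L_2([0,1]^2)$. Fix $J\ge2$ and strengths $\rho_1,\dots,\rho_J\in(0,1]$. A \emph{library} is a tuple of graphons $w_1,\dots,w_J$, called agents, with $0\le w_j\le\rho_j$. The truth is their superposition $\wstar=1-\prod_j(1-w_j)$. The agents need not be linearly independent. Throughout,
\[
s=\sum_j\rho_j,\qquad \rho=\max_j\rho_j,\qquad \theta=1-\prod_j(1-\rho_j),\qquad \delta=\frac{s-\theta}{s-\rho}\in(0,1].
\]
The case of \emph{common strength} is $\rho_j=\rho$ for all $j$. There we write $w_j=\rho\tilde w_j$ and let $e_l$ be the $l$th elementary symmetric function of the templates $\tilde w_j$.

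\paragraph{Rules and floors.}
With $\Delta_J$ the probability simplex, the hull, the cone and the span of order $k$ are
\[
\calC=\Big\{\sum_j\pi_jw_j:\pi\in\Delta_J\Big\},\quad
\calK_0=\Big\{\sum_j\gamma_jw_j:\gamma_j\ge0\Big\},\quad
\calH_k=\operatorname{span}\Big\{\prod_{j\in S}w_j:|S|\le k\Big\}.
\]
The empty product is the intercept, so $\calH=\calH_1$ is the span of \citet{PR2025}. Every $\calH_k$ is linear in its weights, so a Gaussian synthesis over it still has a conjugate posterior. The distance from $\wstar$ to a class is its \emph{floor}: no rule with values in the class has smaller error, whatever the data.

\paragraph{Worst-case floor and separation factor.}
For the given strengths define
\[
E_k=\sup\dist(\wstar,\calH_k),\qquad R_k=\sup\frac{\dist(\wstar,\calH_k)}{\dist(\wstar,\calC)}.
\]
The suprema run over all libraries, the second over those with a positive hull floor. For $k\ge1$, $R_k$ is thus the best constant in the inequality $\dist(\wstar,\calH_k)\le R_k\dist(\wstar,\calC)$, valid for every library. Both quantities vanish for $k\ge J$. The letters $c$ and $C$ denote positive universal constants, and $A\asymp B$ means $cB\le A\le CB$.

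\section{Theory}
\label{sec:theory}

We first compare the hull with the span, then allow interactions of any order, and finally account for clipping.

\subsection{Superposition: the exact cost of the hull}

\begin{theorem}[Hull against span]
\label{thm:span}
The following hold for all strengths and every library.
\begin{enumerate}
\item[(i)] With $h=\min_{\pi\in\Delta_J}\norm{\sum_j(1-\pi_j)w_j}$ and $h_{\mathrm{sel}}=\min_j\norm{\wstar-w_j}$,
\[
(1-\delta)\,h\le\dist(\wstar,\calC)\le h,\qquad
\frac{1-\rho}{2-\rho}\,h_{\mathrm{sel}}\le\dist(\wstar,\calC)\le h_{\mathrm{sel}}.
\]
\item[(ii)] The separation factor of the span is
\[
R_1=\frac{\delta}{2-\delta}=\frac{s-\theta}{s+\theta-2\rho}.
\]
Moreover, for every $\pi\in\Delta_J$ and at every pair of positions,
\begin{equation}
\label{eq:pointwise}
\Big|\wstar-\sum_j(1-R_1+R_1\pi_j)w_j\Big|\le R_1\Big(\wstar-\sum_j\pi_jw_j\Big).
\end{equation}
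In particular $\dist(\wstar,\calK_0)\le R_1\dist(\wstar,\calC)$.
\item[(iii)] Under common strength,
\[
\big|\dist(\wstar,\calH)-\rho^2\dist(e_2,\calH)\big|\le c_J^{\star}\rho^3,\qquad
c_J^{\star}=\max_{m\in\{0,\dots,J\}}\frac{m(J-m)(J+m-3)}{12}.
\]
For each $J$, no smaller constant works for all $\rho$ and all libraries.
\end{enumerate}
\end{theorem}

Part (i) improves both hull bounds of \citet{PR2025}. With $a=\sum_{j<l}\min(\norm{\tilde w_j},\norm{\tilde w_l})$ and $b=\min_j\norm{\tilde w_j}$, those bounds are $\rho\{(J-1)b/\sqrt J-\rho a\}_+$ and $\rho\{\sum_{j\ge2}\norm{\tilde w_j}+\rho a\}$. They follow from (i) because $\rho(J-1)b/\sqrt J\le h\le\rho\sum_{j\ge2}\norm{\tilde w_j}$, $\delta\le J\rho/2$ and $a\ge\binom J2b$. For $\rho\le1/2$, the second pair of inequalities determines the hull floor within a factor of three, however large $J$ is.

Part (ii) converts any convex rule into a nonnegative rule that is at least as accurate on every dyad, using only the strengths. Under common strength $R_1\sim J\rho/4$ as $J\rho\to0$, and $R_1\to1$ as $J\rho\to\infty$. For five mechanisms of strength $1/4$, $R_1^2\approx0.104$, so the conversion removes more than $89\%$ of the squared error on every library. In part (iii), $c_J^{\star}\sim J^3/(18\sqrt3)$ replaces the earlier constant $2^J-1-J-\binom J2$.

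\subsection{Interactions: the floor at every order}

Put $r_j=\rho_j/(2-\rho_j)$ and $\sigma^2=\sum_jr_j$, so that $s/2\le\sigma^2\le s$. For $\lambda>0$ define
\begin{equation}
\label{eq:rate}
\begin{gathered}
M_j(\lambda)=\frac{r_j\cosh\lambda+\sqrt{1+r_j^2\sinh^2\lambda}}{1+r_j},\\
\Lambda(\lambda)=\sum_j\log M_j(\lambda),\qquad I(x)=\sup_{\lambda>0}\{x\lambda-\Lambda(\lambda)\}.
\end{gathered}
\end{equation}
The derivative $\Lambda'$ increases strictly from $0$ to $J$. For $0\le k\le J-2$, let $\lambda$ solve $\Lambda'(\lambda)=k+1$, and set
\begin{equation}
\label{eq:psi}
L=\Lambda''(\lambda)\tanh^2\lambda,\qquad \Psi_k=\frac{e^{-I(k+1)}}{1+\sqrt L}.
\end{equation}
For $k=J-1$ set $L=0$, so that $\Psi_{J-1}=e^{-I(J)}=\prod_j(\rho_j/2)$.

\begin{theorem}[Floors of every order]
\label{thm:order}
For every $J$ and all strengths in $(0,1]$, with universal constants:
\begin{enumerate}
\item[(i)] $E_k\asymp\Psi_k$ for $0\le k\le J-1$. In addition $E_{J-1}=\Psi_{J-1}$, and for $k\le J-2$,
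\[
\frac{e^{-I(k+1)}}{\sqrt{1+12\Lambda''(\lambda)}}\le E_k\le e^{-I(k+1)}.
\]
\item[(ii)] For $1\le k\le J-1$,
\[
R_k\asymp\frac{\Psi_k}{\min(1,s-\rho)}.
\]
That is, every library satisfies
\[
\dist(\wstar,\calH_k)\le\frac{C\,\Psi_k}{\min(1,s-\rho)}\,\dist(\wstar,\calC),
\]
and for each choice of $J$, $k$ and the strengths some library attains this bound up to a universal constant.
\end{enumerate}
\end{theorem}

Like \eqref{eq:pointwise}, the upper bound in (ii) is proved pointwise, with weights that depend only on $k$, the strengths and the convex rule being replaced. The lower bounds use libraries with $w_j\in\{0,\rho_j\}$. On such a library any function of $k$ agents lies in $\calH_k$. The lower bounds therefore apply to every sum of arbitrary functions of at most $k$ agents, including additive models ($k=1$) and sums of regression trees of depth $k$ on the probability scale.

The formulas simplify when the total strength is small or large.

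\begin{corollary}[Weak and strong superposition]
\label{cor:regimes}
Let $1\le k\le J-1$.
\begin{enumerate}
\item[(i)] If $s\le1$, then $E_k$ is of order $\sum_{|S|=k+1}\prod_{j\in S}\rho_j$, with constants depending only on $k$. Under common strength, $E_k$ and $R_k$ are of orders $(J\rho)^{k+1}$ and $(J\rho)^k$, uniformly in $J$.
\item[(ii)] If $\sigma\ge4$ and $k+1\le\sigma^{3/2}$, then, with $\Phi$ the standard normal distribution function,
\[
E_k\asymp R_k\asymp1-\Phi\Big(\frac{k+1}{\sigma}\Big).
\]
\end{enumerate}
\end{corollary}

Part (i) shows that the small parameter is $J\rho$, and that each further order gains one power of it. By part (ii) and monotonicity in $k$, when $s\to\infty$ we have $R_k\to0$ if and only if $k/\sqrt s\to\infty$. If $\epsilon\to0$ and $\log(1/\epsilon)=o(\sigma)$, the least order that multiplies the hull floor by at most $\epsilon$ on every library is
\[
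\{1+o(1)\}\Big\{2\log(1/\epsilon)\sum_j\frac{\rho_j}{2-\rho_j}\Big\}^{1/2}.
\]

The two classical cases provide a check on \eqref{eq:rate}. If all $\rho_j=1$, then $\Lambda=J\log\cosh\lambda$, and $I$ is the exponent of the binomial lower bound of \citet{BMTW2019}. If $\rho\to0$ with $s$ fixed, then $\Lambda\to(s/2)(\cosh\lambda-1)$, which gives the exponent of \citet{AA2022}.

\subsection{Clipping: the floor of the reported predictor}

Write $\clip(f)=\min\{\max(f,0),1\}$. For $b\in\R^{J+1}$ let $g_b=b_0+\sum_jb_j\tilde w_j$.

\begin{proposition}[Clipped span]
\label{prop:clip}
Under common strength with fixed templates, let $\Omega=\{e_1>0\}$ and let $p_0$ be the measure of its complement. Then
\[
\lim_{\rho\to0}\frac{\dist^2(\wstar,\clip\calH)}{\rho^4}
=\inf_{b\in\R^{J+1}}\Big\{\int_\Omega(e_2-g_b)^2+p_0\min(b_0,0)^2\Big\}.
\]
\end{proposition}

If $p_0=0$, the limit is $\dist^2(e_2,\calH)$. Clipping can therefore change the fourth-order constant only when all mechanisms vanish together on a set of positive measure.

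\section{Discussion}
\label{sec:discussion}

The separation of $\rho^2$ from $\rho^4$ is the first-order, weak-mechanism case of a comparison that holds at all strengths. The separation factor is now known exactly for the span and up to universal constants at every higher order. Once the total strength is large, the interaction order must grow like its square root.

Four limitations remain. The floors concern known agents and conditionally independent mechanisms. They leave out the cost of estimating the weights, and the dimension of $\calH_k$ can be as large as $\sum_{l\le k}\binom Jl$. The universal constants in Theorem~\ref{thm:order} are not optimized. Finally, the lower bound for clipped rules is proved only for $k=1$ and $\rho\to0$.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
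\begin{center}{\LARGE\bf Supplement}\end{center}

\section{Proofs}

Let $x\in\prod_j[0,\rho_j]$ stand for the values of the agents. Write $[J]=\{1,\dots,J\}$, $Q_S=\prod_{j\in S}(1-x_j)$ and $Q=Q_{[J]}$, so that $\wstar=1-Q$. We identify a vertex of the box with $\chi\in\{-1,1\}^J$ through $\chi_j=1-2x_j/\rho_j$. Then
\[
Q=\prod_j\frac{1+r_j\chi_j}{1+r_j}.
\]
Polynomials are multi-affine; on the vertices any polynomial reduces to this form without an increase in degree. We write $E_k(S)$ for the worst-case floor of the strengths $(\rho_j)_{j\in S}$, which is zero if $|S|\le k$. The lemmas allow $J=1$.

\begin{lemma}[Reduction to vertices]
\label{lem:cube}
\begin{enumerate}
\item[(a)] An inequality between multi-affine functions that holds at the vertices holds on the box.
\item[(b)] Every probability law on the vertices is the law of some library at a uniform pair of positions.
\item[(c)] For $k<J$, $E_k=\min_{\deg p\le k}\max_\chi|Q-p|$, and a vertex-valued library attains $E_k$.
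\item[(d)] $E_0=\theta/2$, $E_{J-1}=\prod_j(\rho_j/2)$, and $E_k\ge(\rho_j/2)E_{k-1}([J]\setminus\{j\})$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A multi-affine function attains its minimum at a vertex.

(b) The map $(u,v)\mapsto u+v\bmod1$ is symmetric and uniformly distributed. Divide its range into intervals of the prescribed lengths and assign one vertex to each.

(c) The upper bound follows from (a). By linear programming duality there is a function $\psi$ on the vertices, orthogonal to all polynomials of degree at most $k$, such that $\sum|\psi|=1$ and $\sum\psi Q$ equals the stated minimum. For the library with law $|\psi|$ and any $p$ of degree at most $k$,
\[
\norm{Q-p}\ge\sum|\psi|\,|Q-p|\ge\sum\psi Q.
\]

(d) The range of $Q$ is $[1-\theta,1]$, which gives $E_0$. The coefficient of $\prod_j\chi_j$ in $Q$ is $\prod_j(\rho_j/2)$. It is a lower bound for $\max|Q-p|$ when $\deg p<J$, and deleting that term attains it. Finally, the coefficient of $\chi_j$ in $Q-p$, as a function of the other variables, is $(\rho_j/2)Q_{[J]\setminus\{j\}}$ minus a polynomial of degree at most $k-1$. Its modulus is at most $\max|Q-p|$.
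\end{proof}

For $\lambda>0$ define $\mu_j\in(0,\lambda]$ by $\sinh\mu_j=r_j\sinh\lambda$, and put
\[
\alpha_j=\tanh\mu_j,\quad\beta_j=\frac1{\cosh\mu_j},\quad\alpha=\tanh\lambda,\quad\beta=\frac1{\cosh\lambda},\quad D=\sum_j\alpha_j\beta_j^2=\sum_j(\alpha_j-\alpha_j^3).
\]
Then $(1+r_j)M_j=\cosh\mu_j+r_j\cosh\lambda$ and $d\mu_j/d\lambda=r_j\beta_j\cosh\lambda=\alpha_j/\alpha$. Differentiating, and using $1\le\cosh\mu_j\le\cosh\lambda$, we get
\begin{equation}
\label{eq:derivs}
\Lambda'=\sum_j\alpha_j,\qquad\Lambda''=D/\alpha,\qquad\sigma^2\tanh\lambda\le\Lambda'\le\sigma^2\sinh\lambda.
\end{equation}
From now on $n=k+1$. When $n<J$, $\lambda$ is the solution of $\sum_j\alpha_j=n$, so that $L=\alpha D$ and $e^{-I(n)}=e^{\Lambda(\lambda)-n\lambda}$. Lemmas~\ref{lem:lower}--\ref{lem:osc} assume $1\le n<J$.

\begin{lemma}[Lower bound]
\label{lem:lower}
$E_k\ge e^{-I(n)}/\sqrt{1+12\Lambda''}$ and $E_k\ge c\Psi_k$.
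\end{lemma}

\begin{proof}
\emph{Test functions.} Let $\E_\chi$ and $\norm{\cdot}_2$ refer to the uniform law on the vertices. If $\deg f+\deg g\le J-n$ and $\deg p\le k$, then $fgp$ has degree less than $J$ and is orthogonal to $\prod_j\chi_j$. By Lemma~\ref{lem:cube}(c) and Cauchy--Schwarz,
\begin{equation}
\label{eq:test}
\E_\chi\Big[fgQ\prod_j\chi_j\Big]\le E_k\norm f_2\norm g_2.
\end{equation}
For $\epsilon\in\{-1,1\}^J$ let $m(\epsilon)=\frac12\sum_j\epsilon_j$ and $\chi^\epsilon=\prod_{j:\epsilon_j=-1}\chi_j$. These monomials are orthonormal, and $\chi^\epsilon$ has degree $J/2-m(\epsilon)$. Also
\[
\E_\chi\Big[\chi^\epsilon\chi^{\epsilon'}Q\prod_j\chi_j\Big]=\prod_jK_j(\epsilon_j,\epsilon'_j),
\]
where $K_j$ equals $r_j/(1+r_j)$ on the diagonal and $1/(1+r_j)$ off it.

\emph{Tilting.} The matrix with entries $e^{\lambda(\epsilon_j+\epsilon'_j)/2}K_j(\epsilon_j,\epsilon'_j)$ is
\[
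\frac1{1+r_j}\begin{pmatrix}r_je^\lambda&1\\1&r_je^{-\lambda}\end{pmatrix}.
\]
Since $r_je^{\pm\lambda}+e^{\mp\mu_j}=(1+r_j)M_j$, it has eigenvalue $M_j$ with unit eigenvector $v_j(\pm1)=(\beta_j/2)^{1/2}e^{\pm\mu_j/2}$. With $v(\epsilon)=\prod_jv_j(\epsilon_j)$, the formula
\[
\Prob(\epsilon,\epsilon')=e^{-\Lambda}v(\epsilon)v(\epsilon')e^{\lambda\{m(\epsilon)+m(\epsilon')\}}\prod_jK_j(\epsilon_j,\epsilon'_j)
\]
therefore defines a law with independent coordinate pairs and with both marginals equal to $v^2$.

Let $Z_j=(\epsilon_j+\epsilon'_j)/2$ and $Z=\sum_jZ_j$. Then $\E Z_j=\alpha_j$ and $\Prob(Z_j=0)=\beta_j/\{(1+r_j)M_j\}$, so
\[
\Var Z_j=\beta_j^2-\Prob(Z_j=0)=\frac{\beta_j^2r_j\cosh\lambda}{\cosh\mu_j+r_j\cosh\lambda}\le\frac{\alpha_j\beta_j^2}{\alpha}.
\]
Hence $\E Z=n$ and $0<V:=\Var Z\le\Lambda''$.

\emph{Local probabilities.} We have $4\Prob(Z_j=1)\Prob(Z_j=-1)=r_j^2\Prob(Z_j=0)^2\le\Prob(Z_j=0)^2$. The generating polynomial of $Z_j+1$ thus has real negative roots, and $Z+J$ is distributed as a sum of independent Bernoulli variables. If such a sum has an integer mean, that mean is its mode \citep{Darroch1964}.

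Adding an independent uniform variable on $(-1/2,1/2)$ to $Z$ gives a density bounded by $\Prob(Z=n)$, with variance $V+1/12$. A density bounded by $q$ has variance at least $1/(12q^2)$. Therefore
\begin{equation}
\label{eq:mode}
\Prob(Z=n)\ge(1+12V)^{-1/2}.
\end{equation}
The Bernoulli representation also gives $|\E e^{\ii tZ}|\le e^{-2V\sin^2(t/2)}\le e^{-2Vt^2/\pi^2}$ for $|t|\le\pi$. By Fourier inversion, consecutive point probabilities of $Z$ differ by at most $(2\pi)^{-1}\int_\R|t|e^{-2Vt^2/\pi^2}dt\le1/V$. If $1\le i\le\sqrt V/8$, then $V\ge64$ and $i/V\le\frac12(1+12V)^{-1/2}$. Thus
\begin{equation}
\label{eq:local}
\Prob(Z=n+i)\ge\tfrac12(1+12V)^{-1/2}\qquad\text{for integers }0\le i\le\sqrt V/8.
\end{equation}

\emph{Windows.} Fix an integer $N\ge1$. For $a\in J/2+\mathbb Z$ let $T_a=\{a,\dots,a+N-1\}$, $q_a=\Prob\{m(\epsilon)\in T_a\}$ and
\[
f_a=\sum_{\epsilon:\,m(\epsilon)\in T_a}v(\epsilon)e^{\lambda m(\epsilon)}\chi^\epsilon.
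\]
Then $\deg f_a\le J/2-a$, $\norm{f_a}_2\le e^{\lambda(a+N-1)}\sqrt{q_a}$ and $\sum_aq_a=N$. Applying \eqref{eq:test} to $f_a$ and $f_{n-a}$ gives
\[
e^\Lambda\,\Prob\{m(\epsilon)\in T_a,\ m(\epsilon')\in T_{n-a}\}\le E_k\,e^{\lambda(n+2N-2)}\sqrt{q_aq_{n-a}}.
\]
Sum over $a$. A pair with $Z=n+i$, $0\le i<N$, is counted $i+1$ times on the left, and $\sum_a\sqrt{q_aq_{n-a}}\le N$. Hence
\[
E_k\ge e^{-I(n)}\,\frac{e^{-2\lambda(N-1)}}{N}\sum_{i=0}^{N-1}(i+1)\Prob(Z=n+i).
\]
With $N=1$, \eqref{eq:mode} gives the first claim. With $N=1+\lfloor\min(1/\lambda,\sqrt V/8)\rfloor$, \eqref{eq:local} gives
\[
E_k\ge e^{-I(n)}\,\frac{\min(1+1/\lambda,\,1+\sqrt V/8)}{4e^2\sqrt{1+12V}}.
\]
The second claim follows because $1+1/\lambda\ge1/\alpha$ and $\alpha^2(1+12V)\le1+12L$.
\end{proof}

For the upper bounds put $z=e^{-\lambda}$ and $z_j=e^{-\mu_j}$, and define
\[
F_\chi(\zeta)=\prod_j\frac{z_j+\chi_j\zeta}{1+z_j\chi_j\zeta},\qquad\xi(\zeta)=\frac{\zeta-z}{1-z\zeta}.
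\]
Both are analytic on the closed unit disc and have modulus one on the circle. There we write $\zeta=e^{\ii t}$, $\xi=e^{\ii\omega}$ and $y=\cos t$, with $t,\omega\in[-\pi,\pi]$. Direct calculation gives
\begin{equation}
\label{eq:mobius}
P:=\frac{d\omega}{dt}=\frac{\alpha}{1-\beta y},\qquad\cos\omega=\frac{y-\beta}{1-\beta y},\qquad|1-\xi^2|=2|\sin\omega|=2P|\sin t|.
\end{equation}
Since $P$ is the Poisson kernel at $z$, the mean over $\omega$ of a function analytic on the closed disc is its value at $z$.

\begin{lemma}[Error representation]
\label{lem:rep}
Let $W$ be analytic on the closed disc with $W(z)=1$, and set
\[
\mathcal E_W(\chi)=e^{-I(n)}\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}F_\chi(\zeta)\zeta^{-n}W(\zeta)\,d\omega.
\]
Then $Q-\mathcal E_W$ is a polynomial of degree at most $k$ on the vertices.
\end{lemma}

\begin{proof}
The $j$th factor of $F_\chi(z)$ equals
\[
\frac{z_j(1-z^2)+\chi_jz(1-z_j^2)}{1-z_j^2z^2}=\frac{\sinh\lambda+\chi_j\sinh\mu_j}{\sinh(\lambda+\mu_j)}=\frac{1+r_j\chi_j}{(1+r_j)M_j},
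\]
so $Q=e^\Lambda F_\chi(z)$. Expand $F_\chi(\zeta)=\sum_{m\le k}p_m(\chi)\zeta^m+\zeta^nG_\chi(\zeta)$ with $G_\chi$ analytic. Each $p_m$ is real of degree at most $m$, because $\chi_j$ enters only through $\chi_j\zeta$. The last term contributes $e^\Lambda z^nG_\chi(z)$ to $Q$. By the mean value property it contributes the same amount to $\mathcal E_W$. The difference $Q-\mathcal E_W$ is therefore a real linear combination of $p_0,\dots,p_k$.
\end{proof}

The choice $W=1$ gives $E_k\le e^{-I(n)}$. To gain the factor $1+\sqrt L$ we use a weight that vanishes where the phase of $F_\chi\zeta^{-n}$ can have a degenerate stationary point:
\[
W_0=\frac{(1+\zeta^2)(1-\xi^2)}{1+z^2},\qquad W_0(z)=1.
\]

\begin{lemma}[Oscillation]
\label{lem:osc}
For every vertex $\chi$ and every continuously differentiable function $a(\omega)$,
\[
\Big|\int_{-\pi}^{\pi}F_\chi\zeta^{-n}W_0\,a\,d\omega\Big|\le\frac{C\norm a_{*}}{1+\sqrt L},\qquad\norm a_{*}=\sup|a|+\sup\Big|\frac{da}{d\omega}\Big|.
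\]
\end{lemma}

\begin{proof}
Since $|W_0|\le4|\sin\omega|$, we may assume $L\ge1$. By conjugation it suffices to treat $[0,\pi]$. Write $F_\chi\zeta^{-n}=e^{\ii\phi}$. The argument of the $j$th factor of $F_\chi$ has $t$-derivative $\alpha_j/(1+\beta_j\chi_jy)$. Using $\sum_j\alpha_j=n$ and \eqref{eq:mobius},
\[
\frac{d\phi}{d\omega}=\frac{y\,g}{\kappa},\qquad
g=-\frac1\alpha\sum_j\alpha_j\beta_j\chi_j\frac{1-\beta^2y}{1+\beta_j\chi_jy},\qquad
\kappa=\frac{1-\beta^2y}{1-\beta y}.
\]
The function $\kappa$ is monotone in $y$, with values in $(0,2]$. Moreover
\[
\frac{dg}{dy}=\frac1\alpha\sum_j\alpha_j\beta_j\frac{\beta_j+\beta^2\chi_j}{(1+\beta_j\chi_jy)^2}\ge\frac{D}{4\alpha}\,\frac{(1-\beta)^2}{(1-\beta y)^2}.
\]
For terms with $\chi_j=1$ the inequality uses $1+\beta_jy\le2$ and $1-\beta\le1-\beta y$. For terms with $\chi_j=-1$ it uses $\beta_j-\beta^2\ge\beta_j(1-\beta)$ and $1-\beta_jy\le2(1-\beta y)$, both consequences of $\beta\le\beta_j\le1$. Since $d\cos\omega/dy=(1-\beta^2)/(1-\beta y)^2$,
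\begin{equation}
\label{eq:slope}
\frac{dg}{d\cos\omega}\ge\frac{D(1-\beta)}{4\alpha(1+\beta)}=\frac{\alpha D}{4(1+\beta)^2}\ge\frac L{16}.
\end{equation}

On the set $\{|g|\le\sqrt L\}$, \eqref{eq:slope} confines $\cos\omega$ to an interval of length $32/\sqrt L$. As $|W_0|\le4\sin\omega$, this set contributes at most $128\norm a_{*}/\sqrt L$.

The complement consists of at most two intervals. On each, $1/g$ is monotone, of constant sign and at most $1/\sqrt L$ in modulus. Because $1+\zeta^2=2\zeta y$, the integrand there equals
\[
\frac{U}{\ii g}\,\frac{d}{d\omega}e^{\ii\phi},\qquad U=\frac{2\zeta(1-\xi^2)\kappa a}{1+z^2}.
\]
Each of $\zeta$, $1-\xi^2$ and $\kappa$ has supremum and total variation at most $2\pi$ on $[0,\pi]$. The supremum and total variation of $U/g$ on each interval are thus at most $C\norm a_{*}/\sqrt L$. Integration by parts completes the proof.
\end{proof}

Lemmas~\ref{lem:rep} and~\ref{lem:osc} with $W=W_0$ and $a=1$ give $E_k\le C\Psi_k$. Together with Lemmas~\ref{lem:cube}(d) and~\ref{lem:lower}, this yields
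\begin{equation}
\label{eq:twosided}
E_k\asymp\Psi_k\qquad(0\le k\le J-1).
\end{equation}
To compare with the hull we need an approximation whose error is small wherever the error of a single agent is small.

\begin{lemma}[Weighted approximation]
\label{lem:weighted}
Let $B\subset[J]$ with $|B|\le1$, and let $|B|\le k\le J-1$. Put $\ell_B=\sum_{j\notin B}x_j$ and $s_B=\sum_{j\notin B}\rho_j$. There is a polynomial $p$ of degree at most $k$ such that, at every vertex,
\[
|Q-p|\le C\,E_k\,\frac{\min(1,\ell_B)}{\min(1,s_B)}.
\]
\end{lemma}

\begin{proof}
If $k=0$, take $p=1$ and use $1-Q\le\min(1,\ell_\emptyset)$ and $2E_0=\theta\ge1-e^{-s}$. Assume from now on that $k\ge1$.

\emph{Case 1: $n\le\sigma^2/2$.} Then $n<J$, and \eqref{eq:derivs} gives $\alpha\le1/2$. Hence
\[
P\sinh\mu_j\le r_j(1+\cosh\lambda)\le3r_j.
\]
Take $W=W_0(1-\xi^2)^2$. By Lemma~\ref{lem:osc}, $|\mathcal E_W|\le C\Psi_k$.

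Changing $\chi_j$ from $1$ to $-1$ multiplies $F_\chi$ on the circle by a smooth function $b_j$ of modulus one, which satisfies
\[
|b_j-1|=\frac{2(1-z_j^2)}{|1-z_j^2\zeta^2|}\le\frac{2\sinh\mu_j}{|\sin t|},\qquad
\Big|\frac{db_j}{dt}\Big|=\frac{2\alpha_j\beta_j|y|}{1-\beta_j^2y^2}\le\frac{2\sinh\mu_j}{\sin^2t}.
\]
By \eqref{eq:mobius}, $|1-\xi^2|\,|b_j-1|\le12r_j$ and $|1-\xi^2|^2\,|db_j/d\omega|\le24r_j$. So $a=(1-\xi^2)^2(b_j-1)$ has $\norm a_{*}\le Cr_j\le C\rho_j$. Lemma~\ref{lem:osc} now shows that changing coordinate $j$ changes $\mathcal E_W$ by at most $C\Psi_k\rho_j$.

Let $\chi^B$ be $\chi$ with all coordinates outside $B$ set to $1$. Combining the two bounds,
\[
|\mathcal E_W(\chi)-\mathcal E_W(\chi^B)|\le C\Psi_k\min(1,\ell_B).
\]
The function $\mathcal E_W(\chi^B)$ has degree at most $|B|\le k$. By Lemma~\ref{lem:rep} and \eqref{eq:twosided}, $p=Q-\mathcal E_W(\chi)+\mathcal E_W(\chi^B)$ is as required.

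\emph{A reduction for the remaining cases.} Order the indices outside $B$, and let $S_j$ consist of $B$ and the predecessors of $j$. Then $Q=Q_B-\sum_{j\notin B}x_jQ_{S_j}$. Replace each $Q_{S_j}$ by its best approximation of degree $k-1$ in the variables of $S_j$, and average over a random order. This gives a polynomial of degree at most $k$ with error at most $\sum_{j\notin B}x_j\,\E[E_{k-1}(S_j)]$. Since $\ell_B/s_B\le\min(1,\ell_B)/\min(1,s_B)$, it suffices to find a random order with
\begin{equation}
\label{eq:goal}
\E[E_{k-1}(S_j)]\le CE_k/s_B\qquad\text{for all }j\notin B.
\end{equation}

\emph{Case 2: $n=J$.} By Lemma~\ref{lem:cube}(d), $E_{k-1}(S_j)$ equals $2E_k/\rho_j$ if $j$ is last, and it is zero otherwise. Placing $j$ last with probability $\rho_j/s_B$ gives \eqref{eq:goal}.

\emph{Case 3: $\sigma^2/2<n<J$.} By \eqref{eq:derivs}, $\sinh\lambda\ge1/2$. Put $a_j=(M_j-1)/2$. Then
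\begin{equation}
\label{eq:aj}
a_j\ge\frac{\rho_j(\cosh\lambda-1)}4\ge c\rho_je^\lambda,\qquad
\alpha_j\le\min(1,\rho_je^\lambda)\le\frac{Ca_j}{1+a_j}.
\end{equation}
We claim that for every $S\subset[J]$,
\begin{equation}
\label{eq:subset}
E_{k-1}(S)\le C\Psi_k\,e^\lambda\prod_{j\notin S}(1+a_j)^{-1}.
\end{equation}
The left side vanishes if $|S|<k$. Otherwise let bars denote the quantities for the strengths in $S$ at order $k-1$, so that $\sum_{j\in S}\bar\alpha_j=k$. If $|S|=k$ this means $\bar\alpha_j=1$ and $\bar D=\bar L=0$. If $|S|>k$, then $\sinh\bar\lambda\ge k/\sigma^2\ge1/4$. In either case $\bar D\le C\bar L$.

Let $A=\sum_{j\notin S}\alpha_j$. The differences $\bar\alpha_j-\alpha_j$, $j\in S$, have a common sign and sum to $A-1$. The map $t\mapsto t-t^3$ is $2$-Lipschitz on $[0,1]$, so $D\le\bar D+A+2|A-1|$. It follows that $1+\sqrt L\le C(1+A)(1+\sqrt{\bar L})$. Also $e^{-\bar I(k)}\le e^{-k\lambda}\prod_{j\in S}M_j(\lambda)$ by the definition of $\bar I$. Applying \eqref{eq:twosided} to $S$ therefore gives
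\[
E_{k-1}(S)\le C\Psi_k\,e^\lambda(1+A)\prod_{j\notin S}M_j^{-1}.
\]
By \eqref{eq:aj},
\[
1+A\le C\prod_{j\notin S}\Big(1+\frac{a_j}{1+a_j}\Big)=C\prod_{j\notin S}\frac{M_j}{1+a_j},
\]
which proves \eqref{eq:subset}.

To choose the order we use a theorem of \citet{Shapley1971}. Let $f$ be a supermodular set function with $f(\emptyset)=0$. Suppose that a vector $\gamma$ satisfies $\sum_{j\in S}\gamma_j\ge f(S)$ for all $S$, with equality for the ground set. Then there is a random order of the ground set under which, for every $j$, the expected increment of $f$ when $j$ joins its predecessors is $\gamma_j$.

On subsets of $[J]\setminus B$ take $f(S)=\prod_{j\in S}(1+a_j)-1$, and write $a(S)=\sum_{j\in S}a_j$. The increment $a_j\prod_{l\in S}(1+a_l)$ increases with $S$, so $f$ is supermodular. For nonempty $S$, the ratio $f(S)/a(S)$ is at most $\prod_{l\in S}(1+a_l)$. Adding an index replaces the ratio by a weighted mean of these two numbers, so the ratio increases with $S$. Hence $\gamma_j=a_jf(B^c)/a(B^c)$ satisfies the hypothesis. The resulting order has
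\[
\E\prod_{l\in S_j\setminus B}(1+a_l)=\frac{f(B^c)}{a(B^c)}.
\]
Dividing by $1+f(B^c)$ and using \eqref{eq:aj},
\[
\E\prod_{l\notin S_j}(1+a_l)^{-1}\le\frac1{a(B^c)}\le\frac{C}{e^\lambda s_B}.
\]
With \eqref{eq:subset} and \eqref{eq:twosided}, this proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:span}}

(i) For any $S$, the ratio $(1-Q_S)/\sum_{l\in S}x_l$ is nonincreasing in each coordinate. To see this, let $q$ and $t$ be the product of the $1-x_l$ and the sum of the $x_l$ over the other coordinates. The ratio is $(1-q+qx_j)/(t+x_j)$, and $qt\le1-q$ because $q(1+t)\le e^{-t}(1+t)\le1$.

Take $S=[J]\setminus\{j\}$ and compare $x$ with $(\rho_l)$. Since $\wstar-w_j=(1-w_j)(1-Q_S)$,
\[
\sum_{l\ne j}w_l\ \ge\ \wstar-w_j\ \ge\ \frac{\theta-\rho_j}{s-\rho_j}\sum_{l\ne j}w_l\ \ge\ (1-\delta)\sum_{l\ne j}w_l.
\]
Write $d_\pi=\wstar-\sum_j\pi_jw_j$ and $h_\pi=\sum_j(1-\pi_j)w_j$. Averaging over $j$ with weights $\pi_j$ gives
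\begin{equation}
\label{eq:sandwich}
0\le(1-\delta)h_\pi\le d_\pi\le h_\pi,
\end{equation}
and the first pair of inequalities follows.

In the second pair the upper bound is immediate. For the lower bound fix $\pi$ and let $j_0$ maximize $\pi_j$. At a point where $w_{j_0}$ is the largest agent, $d_\pi\ge\wstar-w_{j_0}$. At any other point let $w_l\ge w_m$ be the two largest agents. Then $l\ne j_0$, so $\pi_l\le1/2$ and $\sum_j\pi_jw_j\le(w_l+w_m)/2$. Also
\[
\wstar\ge w_l+w_m-w_lw_m\ge(2-\rho)(w_l+w_m)/2.
\]
Thus $d_\pi\ge\frac{1-\rho}{2-\rho}\wstar$ at such a point. In both cases $d_\pi\ge\frac{1-\rho}{2-\rho}(\wstar-w_{j_0})\ge0$, and we take norms.

(ii) Let $R=\delta/(2-\delta)$, so that $1-R=(1+R)(1-\delta)$. By \eqref{eq:sandwich},
\[
(1-R)d_\pi\le(1-R)h_\pi\le(1+R)d_\pi.
\]
Hence $|d_\pi-(1-R)h_\pi|\le Rd_\pi$. This is \eqref{eq:pointwise} with $R$ in place of $R_1$, and it shows $R_1\le R$.

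For the converse assume $\rho_1=\rho$, and label a vertex by the set of its nonzero coordinates. Let $\psi$ equal $1$ on each singleton, $-1$ on $[J]$, $1-J$ on $\emptyset$, and $0$ elsewhere. Then $\psi$ is orthogonal to affine functions and $\sum\psi\wstar=s-\theta$. With $d=\wstar-w_1\ge0$ we have $\sum|\psi|d=s+\theta-2\rho=:H$ and $\sum|\psi|=2J$.

For $\eta>0$ take the library with law $|\psi|/\{Z(d+\eta)\}$, where $Z$ is the normalizing constant. For any $f\in\calH$, Cauchy--Schwarz gives
\[
(s-\theta)^2=\Big\{\sum\psi(\wstar-f)\Big\}^2\le(H+2J\eta)\,Z\norm{\wstar-f}^2.
\]
In particular both floors are positive. Also $Z\dist^2(\wstar,\calC)\le Z\norm d^2\le H$. So $R_1^2\ge(s-\theta)^2/\{H(H+2J\eta)\}$, and letting $\eta\to0$ gives $R_1\ge R$.

(iii) The remainder $\wstar-\rho e_1+\rho^2e_2$ is multi-affine. At a vertex with $m$ nonzero coordinates it equals
\[
\gamma(m)=1-(1-\rho)^m-m\rho+\binom m2\rho^2.
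\]
The second forward difference of $\gamma$ is $\rho^2\{1-(1-\rho)^m\}\in[0,m\rho^3]$, and that of $\binom m3$ is $m$. Thus $\gamma$ and $\rho^3\binom m3-\gamma$ are convex sequences vanishing at zero, and
\[
0\le\frac mJ\gamma(J)-\gamma(m)\le\rho^3\Big\{\frac mJ\binom J3-\binom m3\Big\}=\rho^3\,\frac{m(J-m)(J+m-3)}6\le2c_J^\star\rho^3.
\]
By Lemma~\ref{lem:cube}(a), the remainder is everywhere within $c_J^\star\rho^3$ of $\gamma(J)e_1/J-c_J^\star\rho^3\in\calH$. Since $e_1\in\calH$, the triangle inequality gives the bound.

For optimality let $J\ge3$, as $c_2^\star=0$, and let $m\in\{1,\dots,J-1\}$ attain the maximum. Take binary templates for which $e_1$ equals $0$, $m$ and $J$ with probabilities $(J-m)/(2J)$, $1/2$ and $m/(2J)$, the active set being uniform given its size. Let $\psi=-1$ where $e_1=m$ and $\psi=1$ elsewhere. Then $\norm\psi=1$ and $\psi\perp\calH$. Every function $f$ of $e_1$ lies in the span of $1$, $e_1$ and $\psi$, so $\dist(f,\calH)=|\langle f,\psi\rangle|$. Since $\langle e_2,\psi\rangle>0$ and $\langle e_3,\psi\rangle=c_J^\star$,
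\[
\dist(\wstar,\calH)=\rho^2\dist(e_2,\calH)-c_J^\star\rho^3+O(\rho^4)
\]
as $\rho\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:order}}

(i) The two-sided estimate is \eqref{eq:twosided}. The value of $E_{J-1}$ is in Lemma~\ref{lem:cube}(d). The explicit bounds come from Lemma~\ref{lem:lower} and from Lemma~\ref{lem:rep} with $W=1$.

(ii) If $\rho_j=\rho$, then $0\le\wstar-w_j\le\min(1,s-\rho)$ on every library. The library attaining $E_k$ therefore shows $R_k\ge E_k/\min(1,s-\rho)$.

For the upper bound put $\Gamma=E_k/\min(1,s-\rho)$. Fix any $j$, and let $S=[J]\setminus\{j\}$ and $\ell=\sum_{l\in S}x_l$. We construct a polynomial $p_j$ of degree at most $k$ such that, at the vertices,
\begin{equation}
\label{eq:pj}
|Q-p_j|\le C\Gamma\,(1-x_j)\min(1,\ell).
\end{equation}
If $\rho_j\le1/2$, this follows from Lemma~\ref{lem:weighted} with $B=\{j\}$, because $1-x_j\ge1/2$ and $s-\rho_j\ge s-\rho$. If $\rho_j>1/2$, apply that lemma to the strengths in $S$, with order $k-1$ and $B=\emptyset$, and multiply the resulting polynomial by $1-x_j$. Then \eqref{eq:pj} holds because $Q=(1-x_j)Q_S$ and $E_{k-1}(S)\le4E_k$ by Lemma~\ref{lem:cube}(d).

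Next,
\[
1-Q-x_j=(1-x_j)(1-Q_S)\ge(1-e^{-1})(1-x_j)\min(1,\ell).
\]
Hence $\pm(Q-p_j)\le C\Gamma(1-Q-x_j)$ at the vertices, and by Lemma~\ref{lem:cube}(a) on the whole box. For $\pi\in\Delta_J$, the function $f=1-\sum_j\pi_jp_j(w_1,\dots,w_J)$ belongs to $\calH_k$ and satisfies, pointwise,
\[
|\wstar-f|\le C\Gamma\Big(\wstar-\sum_j\pi_jw_j\Big).
\]
Taking norms and minimizing over $\pi$ gives $R_k\le C\Gamma$. Part (i) completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor:regimes}}

(i) Let $A=\sum_{|S|=n}\prod_{j\in S}\rho_j$. Truncating inclusion--exclusion after order $k$ gives $E_k\le A$, by the Bonferroni inequalities. Conversely, $M_j\ge(1-\rho_j/2)(1+\rho_je^\lambda/4)$ for every $\lambda>0$. Keeping the terms of degree $n$ in the product gives $e^{-I(n)}\ge(1-s/2)4^{-n}A$. Since $L\le n$, Theorem~\ref{thm:order} gives the claims.

(ii) Here $n\le\sigma^2/2$. For $0<x\le n$, $I'(x)$ is the solution $\lambda$ of $\Lambda'(\lambda)=x$. By \eqref{eq:derivs} it lies between $\operatorname{arsinh}(x/\sigma^2)$ and $\operatorname{artanh}(x/\sigma^2)$. Integrating,
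\[
I(n)=\frac{n^2}{2\sigma^2}+O\Big(\frac{n^4}{\sigma^6}\Big)=\frac{n^2}{2\sigma^2}+O(1).
\]
Also $\alpha\asymp n/\sigma^2$ and $\alpha_j\le\alpha\le1/2$, so $D\asymp n$ and $L\asymp n^2/\sigma^2$. Finally $s-\rho\ge\sigma^2-1\ge1$, and $1-\Phi(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$. The claim follows from Theorem~\ref{thm:order}. \qed

\subsection*{Proof of Proposition~\ref{prop:clip}}

Let $\rho\le1/J$, and let $\mathcal F(b)$ be the expression in braces. Every element of $\calH$ has the form $f=\rho e_1-\rho^2g_b$. Let $\tau_\rho$ denote pointwise truncation to the interval $[(\rho e_1-1)/\rho^2,\ e_1/\rho]$, which contains zero. Uniformly in $b$ and in the positions,
\[
\rho^{-2}\{\clip(f)-\wstar\}=e_2-\tau_\rho(g_b)+O(\rho).
\]
On $\Omega$ the interval expands to $\R$ as $\rho\to0$. Off $\Omega$ it is $[-\rho^{-2},0]$, and there $g_b=b_0$ and $e_2=0$. For fixed $b$, dominated convergence shows that the scaled squared error tends to $\mathcal F(b)$. The upper limit is therefore at most $\inf\mathcal F$.

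For the lower limit take any sequence $\rho\to0$, with coefficients $b(\rho)$ whose scaled squared errors are within $o(1)$ of the infimum. These errors are bounded. The restrictions of $g_{b(\rho)}$ to $\Omega$ lie in a finite-dimensional space of bounded functions. Suppose that their norms diverge along a subsequence. A further subsequence of the normalized restrictions then converges almost everywhere to a nonzero function. So $|\tau_\rho(g_{b(\rho)})|\to\infty$ on a set of positive measure, and Fatou's lemma contradicts the boundedness of the errors.

The restrictions are thus bounded in $L_2(\Omega)$, and hence in essential supremum. It follows that $\tau_\rho(g_{b(\rho)})-g_{b(\rho)}\to0$ in $L_2(\Omega)$. If $p_0>0$, boundedness of the errors also forces $b_0(\rho)\ge-\rho^{-2}$ eventually, so the truncated value off $\Omega$ is $\min\{b_0(\rho),0\}$. The scaled squared error is then $\mathcal F(b(\rho))+o(1)\ge\inf\mathcal F+o(1)$. \qed

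\end{document}
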